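# The set covering polyhedron of circulant matrices: A superlinear lower bound for extended formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Nasini, Tolomei and Torres gave compact extended formulations for the set covering polyhedra of the circulant matrices $C_{tk}^k$ with $t\le4$. We study how small such formulations can be for arbitrary circulant matrices. For $2\le k<n$ and $\mu=\min\{k,\lceil n/k\rceil\}$, we prove that every linear extended formulation of the set covering polyhedron of $C_n^k$ has $\Omega(n\log\mu)$ inequalities. Consequently, a family of circulant matrices has formulations of linear size if and only if $\mu$ is bounded on it. The minor inequalities alone force the bound, and rectangle covering arguments cannot prove it. The same bound holds for the stable set polytopes of webs.

**Keywords:** circulant matrix · set covering polyhedron · minor inequality · extension complexity

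## 1 Introduction

The circulant matrix $C_n^k$ has as rows the incidence vectors of the $n$ sets of $k$ cyclically consecutive elements of $\{1,\dots,n\}$. Its *set covering polyhedron* and its *set packing polytope* are

$$Q^*(C_n^k)=\operatorname{conv}\{x\in\mathbb Z_+^n:C_n^kx\ge\mathbf 1\},\qquad P^*(C_n^k)=\operatorname{conv}\{x\in\mathbb Z_+^n:C_n^kx\le\mathbf 1\}.$$

Linear descriptions of both are known. The packing case was settled by Eisenbrand, Oriolo, Stauffer and Ventura [9]. For covering, Argiroffo and Bianchi introduced the *minor inequalities* [2] and the more general *row family inequalities* [3], and the latter lead to a complete description [8, 13]. Bianchi, Nasini, Tolomei and Torres [7] showed that, for circulant matrices, only row family inequalities coming from circulant minors are needed.

Additional variables make these descriptions much shorter. In [7], shortest path separation routines, including those of [6], are turned into compact extended formulations of $Q^*(C_{tk}^k)$ for $t=2,3,4$. A standard disjunctive argument, based on the work of Bartholdi, Orlin and Ratliff [5], gives size $O(n\mu)$ in general, where

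$$\mu=\min\{k,\lceil n/k\rceil\}.$$

Thus the size is linear when either $k$ or $n/k$ is fixed. One may hope for linear size in all cases: the linear relaxation has only $2n$ inequalities, and it becomes integral once $\sum_jx_j$ is fixed to an integer.

We show that this hope fails. Both polyhedra need $\Omega(n\log\mu)$ inequalities in every linear extended formulation, which is $\Omega(n\log n)$ for $n=k^2$. This determines exactly which families of circulant matrices have formulations of linear size. We know of no earlier superlinear lower bound for these polyhedra. We do not determine the exact order between $n\log\mu$ and $n\mu$, and we make no attempt to optimize constants.

Our starting point is the factorization theorem of Yannakakis [14]. The closest earlier result known to us is the $\Omega(n\log n)$ bound of Aprile et al. [1] for the stable set polytopes of certain bipartite graphs. It is a rectangle covering bound, and one of our steps uses a weighting of entries of the same general kind. However, the slack matrix of $Q^*(C_n^k)$ can be covered by $O(n)$ rectangles. So, as in Rothvoß's work on matchings [12], the values of the positive slacks must be used. Our last step relies on the standard fact that fixing a random coordinate hardly changes the density of a set. Arguments of that type are familiar from Razborov's work on disjointness [11].

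Section 2 collects definitions. Section 3 expresses the slacks of certain minor inequalities by counting how often points moving on a circle overtake each other. Section 4 uses this model to exhibit slack matrices of large nonnegative rank, and Section 5 derives the bounds on extended formulations. The three longer proofs are in the appendix.

## 2 Preliminaries

Throughout, $2\le k<n$, logarithms are binary, and $[n]=\{1,\dots,n\}$. Column indices are read modulo $n$, and row $i$ of $C_n^k$ is identified with $C^i=\{i,\dots,i+k-1\}$. A *cover* (resp. *packing*) is a subset of $[n]$ meeting each row at least (resp. at most) once. We write $\chi^W$ for the incidence vector of $W$, put $x(W)=\sum_{j\in W}x_j$, and let $\mathbb I(\cdot)$ be the $0,1$ indicator of a condition.

Let $F$ be a set of $s$ rows such that, for some $p\ge2$ and $W\subseteq[n]$,

$$\sum_{i\in F}\chi^{C^i}=p\mathbf 1+\chi^W. \tag{1}$$

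If $s=pq+r$ with $1\le r<p$, the corresponding *row family inequality* is

$$x(W)+r\,x([n])\ge r(q+1). \tag{2}$$

Suppose that removing some columns, and then all dominating and repeated rows, leaves the rows of $F$ and a matrix isomorphic to $C_s^p$. We then say that $F$ *forms a circulant minor*. If moreover $r=1$, then (2) is a *minor inequality*. Its validity is immediate, since (1) gives $p\,(x(W)+x([n]))\ge pq+1$ on $Q^*(C_n^k)$.

We use the digraph on $[n]$ with *row arcs* $(v,v+k)$, representing the rows $C^{v+1}$, and *$(-1)$-arcs* $(v,v-1)$. This is the digraph $D(C_n^k)$ of [7] without its $(+1)$-arcs. Consider a simple circuit that winds $p$ times around $[n]$. Its net number of passages from $j-1$ to $j$ is $p$ for every $j$. Hence its rows satisfy (1), where $W$ is the set of tails of its $(-1)$-arcs.

**Theorem 1** ([7, Theorems 3 and 5]). *$Q^*(C_n^k)$ is described by $x\ge0$, $C_n^kx\ge\mathbf 1$, $x([n])\ge\lceil n/k\rceil$, and inequalities (2) associated with simple circuits of this digraph.*

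We need Theorem 1 only in Section 5.1.

The *extension complexity* $\operatorname{xc}(\mathcal K)$ of a polyhedron $\mathcal K$ is the least number of inequalities in a linear system whose solution set has $\mathcal K$ as an affine image. Equations are not counted. The *nonnegative rank* $\operatorname{rk}_+(M)$ of a matrix $M$ is the least number of nonnegative rank one matrices with sum $M$. The following consequence of Farkas' lemma is the easy half of Yannakakis' theorem.

**Lemma 1** ([14]). *If $M$ is the matrix of slacks of finitely many valid inequalities for $\mathcal K$ at finitely many points of $\mathcal K$, then $\operatorname{rk}_+(M)\le\operatorname{xc}(\mathcal K)+1$.*

If $\mathcal K$ contains no line, then the slacks of the inequalities in an extended formulation determine the projected point. Therefore $\operatorname{xc}(\mathcal K)\ge\dim\mathcal K$.

## 3 A combinatorial model for the slacks of minor inequalities

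We treat both problems together, with $\varepsilon=1$ for covering and $\varepsilon=-1$ for packing. Let $T$ be a positive integer with $(4T+1)k\le n$.

A *track* is a sequence of integers $y_0,\dots,y_T$ with $0\le y_i-y_{i-1}<k$. We view it as the motion of a token around a circle of $k$ positions. It is *closed* if $y_T+\varepsilon n\equiv y_0\pmod k$, and then its *size* is

$$q(y)=\frac{n+\varepsilon(y_T-y_0)}{k}.$$

For $p\ge2$, a *spiral* is a family of tracks $z^\nu$, $\nu\in\mathbb Z_p$, such that

(i) $z_T^\nu+\varepsilon n\equiv z_0^{\nu+1}\pmod k$ for every $\nu$;

(ii) for every $i\in[T]$, the $p$ intervals $[z_{i-1}^\nu,z_i^\nu]$ are pairwise disjoint modulo $k$.

Its *size* is $s=\frac1k\sum_\nu\bigl(n+\varepsilon(z_T^\nu-z_0^\nu)\bigr)$.

We call the token of a closed track the *runner* and the tokens of a spiral the *guards*. A *hit* is a pair $(i,\nu)$ such that $y_i$ is congruent modulo $k$ to an integer in $[z_{i-1}^\nu,z_i^\nu)$. Thus in each step the runner moves first, and a hit occurs when a guard then sweeps over it. Nothing is counted when the runner overtakes a guard.

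**Lemma 2.** *One can assign to each closed track a cover (if $\varepsilon=1$) or a packing (if $\varepsilon=-1$), and to each spiral of size $pq+\varepsilon$, $q\in\mathbb Z$, a valid inequality, such that the slack of this inequality at the set assigned to $y$ equals*

$$(\text{number of hits})-1+\varepsilon\,(q(y)-q). \tag{3}$$

*For $\varepsilon=1$ the inequality is a minor inequality. For $\varepsilon=-1$ it has the form $x([n]\setminus W)\le q-1$.*

## 4 Slack matrices of large nonnegative rank

Let $m\ge2^{10}$ be a power of two, and put

$$\ell=\log m+1,\qquad L=2m^4,\qquad p=m^{40}+1=2h+1.$$

Let $G\ge p$ and $H\ge1$ be integers. A *shape* is an element of $\Sigma=[G]\times[m]\times[H]\times[m]$. For shapes $u=(c,a,e,b)$ and $v=(c',a',e',b')$, define

$$\begin{aligned}
f(u,v)&=\mathbb I(c=c')\,\bigl(\mathbb I(a\ge a',\ e\ge e')+\mathbb I(e<e',\ b<b')\bigr),\\
g(u,v)&=\mathbb I(c=c')\,\bigl(\mathbb I(a<a',\ e<e')+\mathbb I(e\ge e',\ b\ge b')\bigr).
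\end{aligned}$$

Both functions take values in $\{0,1\}$. We also need the following objects.

- A *row pattern* is a pair $\tau=(d,\xi)$ with $d\in[L]$, $\xi\subseteq[p]$ and $|\xi|=h+1$.
- A *column pattern* is a triple $\tau'=(d',\eta,\nu)$ with $d'\in[L]$, $\eta\subseteq[p]$, $|\eta|=h$ and $\nu\in\mathbb Z_p$.
- The numbers $d$ and $d'$ are the *classes* of the patterns.
- The pair $(\tau,\tau')$ is a *link* if $d=d'$ and $\xi=\eta\cup\{j\}$ for some $j$. The link has *row coordinate* $(j,\nu)$ and *column coordinate* $j$.

Consider a nonnegative matrix $M$ with rows indexed by the pairs $(\tau,U)$, $U\in\Sigma^{[p]\times\mathbb Z_p}$, and columns indexed by the pairs $(\tau',V)$, $V\in\Sigma^{[p]}$. We call $M$ *admissible* if it has the following properties.

**(M1)** All entries are at most $m^{45}$.

**(M2)** If $(\tau,\tau')$ is a link with row coordinate $(j,\nu)$, then $M(\tau,U;\tau',V)=f(U_{j,\nu},V_j)$.

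**(M3)** If the class of $\tau$ is smaller than that of $\tau'$, there are $\nu_1,\dots,\nu_p\in\mathbb Z_p$ such that, for all $U$ and $V$,

$$M(\tau,U;\tau',V)\le2L+\sum_{j=1}^p g(U_{j,\nu_j},V_j).$$

In the model of Section 3, patterns prescribe the coarse motion of the tokens. Shapes prescribe their fine motion when the runner meets a guard.

**Theorem 2.** *Assume that $k\ge16mpG$, $n\ge10kpH$ and $H\ge8L+8$. Then, for each $\varepsilon\in\{1,-1\}$, some matrix of slacks of the form (3) is admissible.*

**Theorem 3.** *Every admissible matrix $M$ satisfies $\operatorname{rk}_+(M)>p^2GHm\ell/12$.*

The idea behind Theorem 3 is as follows. We weight certain entries in (M2) on $\ell$ dyadic scales. In a short factorization, many rank one terms must then also be large at pairs of shapes where $g$ vanishes. Since there are many classes, many of these terms are shared by a row pattern and a column pattern of a larger class. We then choose $U$ and $V$ so that many shared terms contribute to one entry, while (M3) keeps that entry small.

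## 5 Extended formulations for $C_n^k$ and $C_{tk}^k$

Our main result applies to relaxations as well as to the integer hulls.

**Theorem 4.** *Let $2\le k<n$ and $\mu=\min\{k,\lceil n/k\rceil\}$. Let $\mathcal K\subseteq\mathbb R_+^n$ be a polyhedron with one of the following properties:*

*(i) $\mathcal K$ contains the incidence vectors of all covers of $C_n^k$ and satisfies all minor inequalities;*

*(ii) $\mathcal K$ contains $P^*(C_n^k)$ and satisfies all inequalities $x(X)\le q$, $X\subseteq[n]$, that are valid for $P^*(C_n^k)$.*

*Then $\operatorname{xc}(\mathcal K)\ge10^{-6}\,n\log\mu$.*

*Proof.* In both cases $\mathcal K$ is full-dimensional and contains no line, so $\operatorname{xc}(\mathcal K)\ge n$. This suffices if $\mu<2^{820}$.

Otherwise let $m\ge2^{10}$ be the largest power of two with $m^{82}\le\mu$. Then $\ell>(\log\mu)/82$. Put

$$G=\Bigl\lfloor\frac{k}{16mp}\Bigr\rfloor,\qquad H=\Bigl\lfloor\frac{n}{10kp}\Bigr\rfloor.$$

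Since $k\ge m^{82}\ge16mp^2$, we have $G\ge p$. Since $n/k>m^{82}-1$, we have $H\ge8L+8$. Each rounding loses at most a factor of two, so $p^2GHm\ge n/640$. Lemmas 1 and 2 and Theorems 2 and 3 now give

$$\operatorname{xc}(\mathcal K)+1>\frac{n\log\mu}{640\cdot12\cdot82}=\frac{n\log\mu}{629760}.$$

The claim follows because $n>2^{820}$. $\square$

For comparison, we record the upper bound that follows from known tools.

**Proposition 1.** *Both $Q^*(C_n^k)$ and $P^*(C_n^k)$ have extension complexity $O(n\mu)$.*

*Proof.* By Balas' theorem [4], the convex hull of $r$ polytopes with $O(n)$ inequalities each has extension complexity $O(rn)$. Adding the cone $\mathbb R_+^n$ costs $n$ more inequalities. It therefore suffices to distribute the minimal covers, or the packings, among $O(\mu)$ integral polytopes of this size inside the linear relaxation.

First, intersecting either relaxation with a hyperplane $x([n])=q$, $q\in\mathbb Z$, gives an integral polytope (see [5, 9] and [8, Lemma 3.1]). Minimal covers and packings have at most $2n/k$ elements. So $O(n/k)$ polytopes suffice.

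Second, every cover contains some $j\in[k]$, and the rows avoiding $j$ form an interval matrix. A packing has $k+1$ possible restrictions to $[k]$, and removing these columns leaves an interval matrix. Interval matrices are totally unimodular, so these conditions define at most $k+1$ integral polytopes in $[0,1]^n$. $\square$

**Corollary 1.** *For a family of circulant matrices $C_n^k$ with $2\le k<n$, the following are equivalent: $\operatorname{xc}(Q^*(C_n^k))=O(n)$; $\operatorname{xc}(P^*(C_n^k))=O(n)$; and $\min\{k,n/k\}$ is bounded.*

**Corollary 2.** *For $k\ge t\ge2$,*

$$10^{-6}\log t\le\frac{\operatorname{xc}(Q^*(C_{tk}^k))}{tk}\le O(t).$$

Thus the compact formulations of [7] have counterparts of linear size for every fixed $t$, but the number of inequalities per column must tend to infinity with $t$.

Theorem 4 also applies to webs, that is, powers of cycles. The stable set polytope of the $(k-1)$-th power of the $n$-cycle is $P^*(C_n^k)$. The dominating set polytope of its $j$-th power is the convex hull of the covers of $C_n^{2j+1}$, which falls under (i) when $3\le2j+1<n$.

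### 5.1 Rectangle coverings

A common way to bound extension complexity from below is to count the rectangles needed to cover the support of a slack matrix [10, 14]. Here a rectangle is a submatrix whose entries are all positive. This method cannot give a superlinear bound for $Q^*(C_n^k)$.

**Proposition 2.** *The support of the slack matrix of $Q^*(C_n^k)$ is a union of $O(n)$ rectangles.*

*Proof.* Use the description in Theorem 1. Its first $2n+1$ inequalities and the $n$ extreme rays need one rectangle each. By (1), the slack of (2) at a cover $S$ is

$$|S\cap W|+r(|S|-q-1)=\sum_{i\in F}\bigl(|S\cap C^i|-1\bigr)+(p-r)(q-|S|).$$

It is positive exactly when at least one of the following holds:

- $|S|\notin\{q,q+1\}$;
- $|S|\not\equiv q\pmod2$, and some $j$ lies in both $S$ and $W$;
- $|S|\equiv q\pmod2$, and some $i\in F$ has $|S\cap C^i|\ge2$.

The first case needs one rectangle for each $q\le n$. The other two need two rectangles for each $j$ and two for each $i$. $\square$

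## 6 Appendix: Proofs for Sections 3 and 4

### Proof of Lemma 2

Put $X_r=\{rk+1,\dots,(r+1)k\}$. The sets $X_0,\dots,X_{4T}$ are contained in $[n]$.

*Covering.* With a closed track $y$ we associate a walk on the integers. It starts at the element of $X_0$ congruent to $-y_0$ modulo $k$ and proceeds by jumps of $+k$. When it first reaches $X_{4i-2}$, for $i\in[T]$, it inserts $y_i-y_{i-1}$ steps of $-1$. It stops as soon as it exceeds $n$.

The last position lies in $n+X_0$ and is congruent to $-y_T\equiv n-y_0$. So it is the first position plus $n$, and the walk has $q(y)$ jumps. Let $S\subseteq[n]$ be the set of their tails. Cyclically consecutive tails are at distance between $1$ and $k$, so $S$ is a cover with $|S|=q(y)$. Within $X_{4i-1}\cup X_{4i}$, it consists of all elements congruent to $-y_i$.

For each track $z^\nu$ of a spiral we construct a walk in the same way, except that the steps of $-1$ are inserted on first reaching $X_{4i}$. By (i), each walk ends modulo $n$ where the next one starts.

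No walk repeats a position, because each backward run is shorter than $k$. In $X_{4i-1}\cup X_{4i}$, walk $\nu$ visits only positions congruent to $-w$ with $w\in[z_{i-1}^\nu,z_i^\nu]$. Every other position of $[n]$ that it visits is congruent to $-z_i^\nu$, for an index $i$ determined by the position. By (ii), the walks are disjoint in $[n]$.

The walks therefore form a simple circuit with winding number $p$ and $s=pq+1$ row arcs. Its set of rows $F$ satisfies (1). The elements of $W$ contributed by step $i$ of guard $\nu$ lie in $X_{4i-1}\cup X_{4i}$, with one element congruent to $-w$ for each integer $w\in[z_{i-1}^\nu,z_i^\nu)$. Hence $|S\cap W|$ is the number of hits, and the slack of $x(W)+x([n])\ge q+1$ at $S$ is (3).

To see that $F$ forms a circulant minor, let $E$ be the set of tails of the row arcs. By (1),

$$|E\cap\{v+1,\dots,v+k\}|=p+\chi^W_{v+k+1}\qquad\text{for all }v.$$

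If $v\in E$, then $v+k+1\notin W$, since otherwise two arcs of the circuit would enter $v+k$. So the rows of $F$, restricted to $E$, are exactly the sets of $p$ cyclically consecutive elements of $E$. Every other row contains one of these sets. Removing the columns outside $E$ thus gives the minor $C_s^p$.

*Packing.* Start at the element of $X_0$ congruent to $+y_0$, respectively $+z_0^\nu$, and use steps of $+1$. Insert them on first reaching $X_{4i-3}$ for the runner, and $X_{4i-1}$ for a guard. The tails of the runner's jumps are now at distance at least $k$, so they form a packing $S$ of size $q(y)$.

For the spiral, associate the row $C^v$ with a jump from $v$, and let $W$ be the set of tails of the steps of $+1$. The $s=pq-1$ rows sum to $p\mathbf 1-\chi^W$. Hence $p\,x([n]\setminus W)\le pq-1$ for every packing, and $x([n]\setminus W)\le q-1$ is valid. As before, $|S\cap W|$ is the number of hits. The slack at $S$ is $q-1-q(y)+|S\cap W|$, which is (3). $\square$

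### Proof of Theorem 2

Put $R=4L+2$ and $T=p(H+2R)+4p$. Since $H\ge2R+4$, we have $T\le2pH$, and so $(4T+1)k\le10pHk\le n$.

*Cells and offsets.* For real $\kappa$, let $\lambda(\kappa)=\lfloor\kappa k/(4p)\rfloor$. For integer $\kappa$, *cell $\kappa$* is the set of integers in $[\lambda(\kappa),\lambda(\kappa+1))$. Modulo $k$ there are $4p$ cells, each with at least $4mG$ elements. The *offset* of a position is its distance from the first element of its cell.

A shape $(c,a,e,b)$ determines two offsets, both smaller than $4mG$:

| | entry offset | exit offset |
|---|---|---|
| runner | $4m(c-1)+2a-2$ | $4m(c-1)+2m+2b-2$ |
| guard | $4m(c-1)+2a-1$ | $4m(c-1)+2m+2b-1$ |

*The motion.* Time is divided into $p$ blocks of $H+2R$ steps, followed by $4p$ final steps. We represent $\mathbb Z_p$ by $\{0,\dots,p-1\}$.

For a row index $((d,\xi),U)$, guard $\nu$ starts at $\lambda(4\nu)$. In block $j$ it has shape $U_{j,\nu}$ and *speed* $4d+2\chi^\xi_j$. For a column index $((d',\eta,\nu),V)$, the runner starts at $\lambda(4\nu+2)$. In block $j$ it has shape $V_j$ and speed $4d'+2\chi^\eta_j$.

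A token with speed $\sigma$ and shape $(c,a,e,b)$ goes through three phases in a block.

- *Approach* ($R$ steps). In each of the first $\sigma$ steps it moves to the next cell. It lands at offset $0$, except the last time, when it lands at its entry offset. Then it waits.
- *Core* ($H$ steps). In step $e$ it moves to its exit offset in the same cell. In the other steps it waits.
- *Departure* ($R$ steps). It waits for $R-\sigma$ steps. In each remaining step it moves to offset $0$ of the next cell.

The token advances by $2\sigma\equiv0\pmod4$ cells. So between blocks, the guards occupy the cells congruent to $0$ modulo $4$, and the runner occupies a cell congruent to $2$.

Choose a real $\delta\in[0,4p)$ such that $\Delta=(4h+\delta)k/(4p)$ is an integer congruent to $-\varepsilon n$ modulo $k$. In the final steps, a token that finished the last block at $\lambda(\kappa)$ visits $\lambda(\kappa+i\delta/(4p))$ for $i=1,\dots,4p$.

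*Sizes.* The runner advances by $8d'p+4h$ cells during the blocks, so its total displacement is $2d'k+\Delta$. Its track is therefore closed, of size

$$q_{d'}=\frac{n+\varepsilon(2d'k+\Delta)}{k}.$$

Guard $\nu$ ends at $\lambda(4\nu+4)+2dk+\Delta$, which gives condition (i). For each step there is a real $\kappa$ such that every guard $\nu$ stays within $[\lambda(\kappa+4\nu),\lambda(\kappa+4\nu+2)]$, which gives condition (ii). The guards thus form a spiral, and its size is $pq_d+\varepsilon$. By Lemma 2, the resulting slack matrix has entries

$$M=(\text{number of hits})-1+2(d'-d). \tag{4}$$

*Counting hits.* We use three observations.

(a) There is no hit in a step in which the guards wait.

(b) There is no hit in an approach or departure step in which all tokens move. In such a step the guards go from cells congruent to some $\kappa$ modulo $4$ to cells congruent to $\kappa+1$, while the runner lands in a cell congruent to $\kappa+3$. For the departure, this follows by counting backwards from the end of the block. There is also no hit in a final step. For some real $\kappa$, the guards then sweep within the intervals $[\lambda(\kappa+4\nu),\lambda(\kappa+4\nu+1))$, and the runner lies in an interval $[\lambda(\kappa+4\nu+2),\lambda(\kappa+4\nu+3)]$ modulo $k$.

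(c) During the core of block $j$, the runner shares a cell with a guard exactly when $\chi_j^\xi\ne\chi_j^\eta$. The index $\nu_j$ of that guard depends only on the patterns. Let $u=(c,a,e,b)$ be its shape and $v=(c',a',e',b')$ that of the runner. When the guard moves, the runner is at its entry offset if $e<e'$, and at its exit offset otherwise. By the table, the number of hits is $g(u,v)$. If no cell is shared, the core has no hit.

Each step has at most one hit, by condition (ii), and each core has at most one hit, by (c). So $M\le p(2R+1)+2L\le15pL\le m^{45}$, which is (M1).

If $d<d'$, the runner is faster than the guards in every block. Then (a) or (b) applies to every approach and departure step. Now (c) and (4) give (M3), with $\nu_j$ chosen arbitrarily when no cell is shared.

Finally, consider a link with row coordinate $(j,\nu)$. In every block other than $j$ the speeds agree, so there is no hit. At the start of block $j$, guard $\nu$ is two cells behind the runner, and its speed exceeds the runner's by two. Write $u=U_{j,\nu}$ and $v=V_j$, with components as in (c).

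In its two extra approach steps, guard $\nu$ reaches the runner's cell. This gives a hit exactly when its entry offset is larger than the runner's. In its two extra departure steps it leaves that cell. This gives a hit exactly when its exit offset is smaller than the runner's. No other guard reaches the cell in these four steps.

If $c\ne c'$, exactly one of these two hits occurs, and $g(u,v)=0$. If $c=c'$, the total number of hits is

$$\mathbb I(a\ge a')+\mathbb I(b<b')+g(u,v)=1+f(u,v),$$

as one checks separately for $e\ge e'$ and $e<e'$. In both cases (4) gives (M2). $\square$

### Proof of Theorem 3

Put $Y=(h+1)pGH$, so that $Y\ge p^2GH/2$. Suppose, for a contradiction, that

$$M(\tau,U;\tau',V)=\sum_{i=1}^NA_i(\tau,U)\,B_i(\tau',V),\qquad N\le Ym\ell/6,$$

with nonnegative, nonzero functions $A_i$ and $B_i$. Scale them so that $\max A_i=1$. Then $B_i\le m^{45}$ by (M1). Unless stated otherwise, $U$ and $V$ are uniformly distributed.

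Each row pattern lies in $(h+1)p$ links, and these have distinct row coordinates. Each column pattern lies in $h+1$ links, and these have distinct column coordinates. For a link $\omega=(\tau,\tau')$ with row coordinate $(j,\nu)$, put

$$\alpha_i^\omega(u)=\mathbb E[A_i(\tau,U)\mid U_{j,\nu}=u],\qquad\beta_i^\omega(v)=\mathbb E[B_i(\tau',V)\mid V_j=v].$$

Property (M2) gives

$$\sum_i\alpha_i^\omega(u)\beta_i^\omega(v)=f(u,v), \tag{5}$$

$$\max_UA_i(\tau,U)\cdot\max_VB_i(\tau',V)\le1. \tag{6}$$

Call $i$ *present* at $\omega$ if the product in (6) is positive. Recall that $f$ vanishes when the first components of its arguments differ. So if $i$ is present, the first component of $U_{j,\nu}$ is constant on the support of $A_i(\tau,\cdot)$. Likewise, the first component of $V_j$ is constant on the support of $B_i(\tau',\cdot)$.

Suppose that $i$ is present at $r$ links containing a common row pattern or a common column pattern. These links constrain $r$ different coordinates, and each constraint holds with probability $1/G$. By (6), at each of these links,

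$$\alpha_i^\omega(u)\beta_i^\omega(v)\le G^{1-r}\qquad\text{for all }u,v. \tag{7}$$

Call $i$ *loose* at $\omega$ if there are shapes $u=(c,a,e,b)$ and $v=(c,a,e,b')$ with

$$b<b'\qquad\text{and}\qquad\alpha_i^\omega(u)\beta_i^\omega(v)\ge m^{-2}.$$

In that case we fix one such pair $(u,v)$ as a *witness*. Since $G>m^2$, inequality (7) implies:

$(*)$ If $i$ is loose at $\omega$, then $i$ is not present at any other link sharing a pattern with $\omega$.

**Claim 1.** *For every row pattern $\tau$, at least $Ym/2$ indices are loose at some link containing $\tau$.*

*Proof.* A *dyadic interval* is a subset of $[m]$ of the form $\{r2^s+1,\dots,(r+1)2^s\}$, with integers $r,s\ge0$. Each point of $[m]$ lies in exactly $\ell$ dyadic intervals. Two dyadic intervals that meet are nested.

A *mark* is a tuple $\theta=(c,a,e,I)$ with $(c,a,e)\in[G]\times[m]\times[H]$ and $I$ dyadic. Its *base* is $(c,a,e)$ and its *weight* is $|I|$. Put

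$$u_\theta=(c,a,e,\max I),\qquad v_\theta=(c,a,e,\min I),$$

so that $f(u_\theta,v_\theta)=1$. The total weight of all marks is $GHm^2\ell$. Define

$$w_i(\omega)=\sum_{\theta=(c,a,e,I)}|I|\,\alpha_i^\omega(u_\theta)\beta_i^\omega(v_\theta).$$

By (5),

$$\sum_i\sum_{\omega\ni\tau}w_i(\omega)=Ym^2\ell. \tag{8}$$

Fix $i$ and $\omega$, and drop them from $\alpha$ and $\beta$. Call a mark *active* if $\alpha(u_\theta)\beta(v_\theta)>0$, and *heavy* if this product is at least $1/m$.

Let $\theta=(c,a,e,I)$ and $\theta'=(c',a',e',I')$ be active marks with $I\cap I'\ne\emptyset$. By (5), $f(u_\theta,v_{\theta'})>0$. Since $\max I\ge\min I'$, this forces $c=c'$, $a\ge a'$ and $e\ge e'$. By symmetry the two bases are equal. Each point of $[m]$ therefore lies in the intervals of at most $\ell$ active marks. So the active marks have total weight at most $m\ell$, and

$$w_i(\omega)\le m\ell.$$

Now suppose that $i$ is not loose at $\omega$. Assume that two heavy marks $\theta,\theta'$ have the same base and satisfy $\max I<\min I'$. Then

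$$\alpha(u_\theta)\beta(v_{\theta'})\cdot\alpha(u_{\theta'})\beta(v_\theta)\ge m^{-2},\qquad\alpha(u_{\theta'})\beta(v_\theta)\le1,$$

so the pair $(u_\theta,v_{\theta'})$ makes $i$ loose, a contradiction.

Hence the intervals of the heavy marks with a given base are nested, and their total length is less than twice the largest one. The largest intervals of different bases are disjoint. So the heavy marks contribute at most $2m$ to $w_i(\omega)$. The other marks contribute at most $m\ell/m=\ell\le m$. Thus $w_i(\omega)\le3m$.

If $i$ is present at $r\ge2$ links containing $\tau$, then by (7) it contributes at most $rG^{1-r}m\ell\le m$ to (8). Altogether, an index that is loose at no link containing $\tau$ contributes at most $3m$. By $(*)$, every other index contributes at most $m\ell$. If there are $N'$ indices of the second kind, then

$$Ym^2\ell\le3mN+m\ell N'\le\tfrac12Ym^2\ell+m\ell N',$$

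and $N'\ge Ym/2$. $\square$

A *pin* is a condition that prescribes the shape in one coordinate of $U$ (a *row pin*) or of $V$ (a *column pin*).

**Claim 2.** *There are a row pattern $\tau$, a column pattern $\tau'$ of larger class, and a set $J$ of at least $p|\Sigma|/(8m^5)$ indices with the following property. Each $i\in J$ has a row pin $U_{o_i}=u_i$, a column pin $V_{j_i}=v_i$, and sets $\mathcal A_i$ and $\mathcal B_i$ such that:*

*(a) $g(u_i,v_i)=0$;*

*(b) $A_i(\tau,U)B_i(\tau',V)\ge1/(8m^2)$ whenever $U\in\mathcal A_i$ and $V\in\mathcal B_i$;*

*(c) $\Pr[U\in\mathcal A_i\mid U_{o_i}=u_i]$ and $\Pr[V\in\mathcal B_i\mid V_{j_i}=v_i]$ are both at least $1/(2m^2)$;*

*(d) no pin belongs to more than $m^3$ indices of $J$.*

*Proof.* Suppose that $i$ is loose at $\omega$ with witness $(u,v)$, where $u=(c,a,e,b)$. Give both patterns of $\omega$ the *label*

$$\bigl(i,\ a,\ b,\ \lfloor-\log\alpha_i^\omega(u)\rfloor\bigr).$$

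Since $m^{-47}\le\alpha_i^\omega(u)\le1$, the last entry takes at most $47\log m+1\le m$ values. So there are at most $Nm^3\le\Lambda:=Ym^5/2$ labels. Add unused labels until there are exactly $\Lambda$.

Let $\rho_d(\zeta)$ be the fraction of the row patterns of class $d$ that carry the label $\zeta$. By $(*)$, the links producing $\zeta$ share no pattern. So equally many row and column patterns of class $d$ carry $\zeta$. Each class has $p$ times as many column patterns as row patterns, so the corresponding fraction of column patterns is $\rho_d(\zeta)/p$.

Claim 1 gives $\sum_\zeta\rho_d(\zeta)\ge\Lambda/m^4$. Thus $\rho=\sum_d\rho_d$ has average at least $L/m^4=2$ over the labels. Using $\rho_d^2\le\rho_d$ and convexity, we obtain

$$2\sum_{d<d'}\sum_\zeta\rho_d(\zeta)\rho_{d'}(\zeta)\ge\sum_\zeta\bigl(\rho(\zeta)^2-\rho(\zeta)\bigr)\ge2\Lambda.$$

Some pair $d<d'$ therefore satisfies $\sum_\zeta\rho_d(\zeta)\rho_{d'}(\zeta)\ge2\Lambda/L^2=Y/(4m^3)$. By averaging, there are a row pattern $\tau$ of class $d$ and a column pattern $\tau'$ of class $d'$ whose number of common labels is at least

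$$\frac{Y}{4m^3p}\ge\frac{pGH}{8m^3}=\frac{p|\Sigma|}{8m^5}.$$

By $(*)$, these labels have distinct indices $i$. Let $J$ be the set of these indices.

Each $i\in J$ is loose at a unique link $\omega\ni\tau$, with witness $(u_i,\tilde v)$, say. It is also loose at a unique link $\omega'\ni\tau'$, with witness $(\tilde u,v_i)$. Let $o_i$ be the row coordinate of $\omega$ and $j_i$ the column coordinate of $\omega'$.

The two labels agree, so $u_i$ and $\tilde u$ have the same second and fourth components. Hence $u_i$ and $v_i$ have the same second component, and $u_i$ has the smaller fourth component. This proves (a).

Put $\alpha=\alpha_i^\omega(u_i)$ and $\beta=\beta_i^{\omega'}(v_i)$. The last entry of the label gives $\alpha\ge\frac12\alpha_i^{\omega'}(\tilde u)$, so $\alpha\beta\ge1/(2m^2)$. Thus (b) holds for

$$\mathcal A_i=\{U:A_i(\tau,U)\ge\alpha/2\},\qquad\mathcal B_i=\{V:B_i(\tau',V)\ge\beta/2\}.$$

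From $\alpha\,\beta_i^\omega(\tilde v)\ge m^{-2}$ and (6) we get $\max_UA_i(\tau,U)\le m^2\alpha$. Consequently

$$\alpha\le\alpha/2+m^2\alpha\,\Pr[U\in\mathcal A_i\mid U_{o_i}=u_i].$$

This proves (c) for $\mathcal A_i$. The same argument at $\omega'$ proves it for $\mathcal B_i$.

Finally, a row pin determines $\omega$ and $u_i$, and leaves at most $m$ choices for $\tilde v$. By (5), each pair $(u_i,\tilde v)$ is a witness at $\omega$ for at most $m^2$ indices. Column pins are treated in the same way. This proves (d). $\square$

Put $\gamma=8m^8/p\le8m^{-32}$. Let $i$ be uniform in $J$. By (d), it has any given pin with probability at most $\gamma/|\Sigma|$. So it pins any given coordinate with probability at most $\gamma$.

**Claim 3.** *Let $\phi$ be a function of $U$ with values in $[0,1]$, and let $i$ be uniform in $J$. Then*

$$\mathbb E_i\,\bigl|\,\mathbb E[\phi\mid U_{o_i}=u_i]-\mathbb E\phi\,\bigr|\le\tfrac12\sqrt\gamma.$$

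*The same holds for functions of $V$ and column pins.*

*Proof.* Put $\phi_o(u)=\mathbb E[\phi\mid U_o=u]-\mathbb E\phi$. The coordinates of $U$ are independent, so the functions $\phi_o(U_o)$ are the projections of $\phi-\mathbb E\phi$ onto pairwise orthogonal subspaces. By Bessel's inequality,

$$\mathbb E_i\,\phi_{o_i}(u_i)^2\le\frac{\gamma}{|\Sigma|}\sum_{o,u}\phi_o(u)^2\le\gamma\operatorname{Var}\phi\le\frac\gamma4.$$

The Cauchy–Schwarz inequality completes the proof. $\square$

We now derive the contradiction. Let $\nu_1,\dots,\nu_p$ be given by (M3) for the patterns $\tau,\tau'$ of Claim 2. Put $K=m^{11}$, and draw $i_1,\dots,i_K$ independently and uniformly from $J$. Call the draw *clean* if, for all $t\ne t'$,

$$o_{i_t}\ne o_{i_{t'}},\qquad j_{i_t}\ne j_{i_{t'}},\qquad o_{i_t}\ne(j,\nu_j)\ \text{ for }j=j_{i_{t'}}.$$

Each of these conditions fails with probability at most $\gamma$. So the draw fails to be clean with probability at most $2K^2\gamma\le16m^{-10}$.

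For $t\in[K]$, define a number $\pi_t$ as follows. Take the indicator function of $\mathcal A_{i_t}$ and substitute the row pin of $i_t$. Then substitute the row pins of the other drawn indices, one after another, and average over the remaining coordinates. A substitution in a coordinate that is already fixed has no effect. Define $\pi'_t$ in the same way from $\mathcal B_{i_t}$ and the column pins.

After the first substitution, both averages are at least $1/(2m^2)$, by (c). Each later index is independent of those used before it. So, by Claim 3, each later substitution changes an average by at most $\frac12\sqrt\gamma$ in expected absolute value. All these averages lie in $[0,1]$, and therefore

$$\mathbb E[\pi_t\pi'_t]\ge\frac1{4m^4}-K\sqrt\gamma\ge\frac1{4m^4}-\frac3{m^5}.$$

It follows that

$$\mathbb E\bigl[\pi_t\pi'_t\,\mathbb I(\text{the draw is clean})\bigr]\ge\frac1{4m^4}-\frac3{m^5}-\frac{16}{m^{10}}\ge\frac1{8m^4}.$$

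Summing over $t$, we find a clean draw with $\sum_t\pi_t\pi'_t\ge K/(8m^4)$. Fix this draw. Its indices are distinct and its pins are compatible.

Choose $U$ and $V$ independently and uniformly, subject to all pins of the draw. Then $\Pr[U\in\mathcal A_{i_t},\,V\in\mathcal B_{i_t}]=\pi_t\pi'_t$. By (b),

$$\mathbb E\,M(\tau,U;\tau',V)\ge\frac1{8m^2}\cdot\frac{K}{8m^4}=\frac{m^5}{64}\ge16m^4. \tag{9}$$

On the other hand, fix $j\in[p]$. If both $U_{j,\nu_j}$ and $V_j$ are pinned, then the same index pins them, because the draw is clean. In that case $g(U_{j,\nu_j},V_j)=0$ by (a). Otherwise their first components agree with probability $1/G$. So (M3) gives

$$\mathbb E\,M(\tau,U;\tau',V)\le2L+\frac pG\le4m^4+1,$$

which contradicts (9). Hence $\operatorname{rk}_+(M)>Ym\ell/6\ge p^2GHm\ell/12$. $\square$
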